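# Nearest Neighbor Graphs from Noisy Euclidean Distances: The Optimal Rate Is Dimension to the Power 3/2

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many noisy distance queries are needed to learn the nearest neighbor graph of $n$ unknown points in $\mathbb R^m$. If every nearest neighbor wins by a margin $\Delta$, the answer is $n\min\{n,m^{3/2}\}\Delta^{-2}$, up to logarithmic factors. Our algorithm is not told $m$ and makes no assumption on clustering, density or conditioning. With the same budget it estimates every pairwise distance to within $\Delta$. Our lower bound holds for all adaptive algorithms, so the rate $nm\Delta^{-2}$ suggested by counting parameters is unattainable. On the same class of inputs, algorithms that are valid for all metrics pay exponentially in $m$, and non-adaptive designs such as classical triangulation pay quadratically in $n$. The exponent $3/2$ also gives the optimal rate for active entrywise completion of low-rank positive semidefinite matrices.

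## 1 Introduction

Network delays, radio ranges and human similarity judgments are all noisy measurements of distance. Each measurement has a cost, and the experimenter can usually choose which pair to measure next. Mason, Tripathy and Nowak [1] asked how many measurements are needed to find the nearest neighbor of every item. Their algorithm, `ANNTri`, uses only symmetry and the triangle inequality. They prove a near-linear bound for hierarchically clustered data.

In practice such data are often modeled as points in Euclidean space. Without noise the value of this model is clear: $O(nm)$ distances to suitable anchors determine all the others. With noise its value has been in doubt. In the experiments of [1], triangulation loses to `ANNTri` even on planar data. The authors point to the squaring of noisy distances as a possible cause, and they note that active Euclidean embedding has had little success. This leaves open whether Euclidean structure can be exploited under noise, and at what cost.

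> **Problem Statement.** Let $x_1,\dots,x_n$ be unknown points in a Euclidean space of unknown dimension $m$. A query to a pair returns its distance plus noise. How many adaptively chosen queries are necessary and sufficient to find the nearest neighbor of every point?

### 1.1 Related work

The sequel [2] to [1] uses cover trees to learn the graph in $O(n\log^2(n)\kappa)$ queries, where $\kappa$ accounts for noise and geometry. Its guarantees depend on the expansion constant, which can be exponential in $m$. Proposition 4.6 shows that every method valid for general metrics has such a dependence.

Work on localization and multidimensional scaling [3, 4, 5] treats measurements that are given in advance. Its error bounds depend on how well the points or the anchors are spread out. Work on denoising manifold distances, such as [6], likewise starts from given observations of randomly placed points.

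The closest algorithm to ours is that of Bhargava, Ganti and Nowak [7]. It completes a positive semidefinite matrix of rank $m$ to entrywise error $\varepsilon$ from adaptively chosen noisy entries. Its bound contains a term $nm^3\varepsilon^{-2}$, multiplied by quantities involving the inverse of a selected submatrix.

We use several known ideas. The ridge-regularized Nyström method is analyzed in [8], and our leave-one-out argument comes from [9]. Altschuler et al. [10] certify a noiseless Nyström approximation through its diagonal and double the rank until the test passes. We also use region growing [11] and successive elimination [12]. The lower bound uses restricted isometries [13] and the $\chi^2$ method for mixtures [14]. Lemma B.1 is an adaptive form of the comparison of linear Gaussian experiments [15], and a related simulation appears in [16].

### 1.2 Main contributions

Let $\mathcal E(n,m,\Delta)$ be the class of $n$-point configurations in $\mathbb R^m$ with two properties:

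- Each point's second nearest neighbor is at least $\Delta$ farther than its nearest.
- The diameter is at most $(n/\Delta)^{21}$. This bound serves only to control a logarithm.

Let $Q^*(n,m,\Delta)$ be the smallest query budget with which some algorithm finds the nearest neighbor graph with probability at least $0.9$ on every member of the class, under standard Gaussian noise.

**Theorem 1.1.** *There are absolute constants $c,C>0$ such that for all $n\ge3$, $m\ge1$ and $0<\Delta\le1$,*
$$
\frac{c}{\log(2\min\{n,m\})}\cdot\frac{n\min\{n,m^{3/2}\}}{\Delta^2}
\;\le\; Q^*(n,m,\Delta)\;\le\;
C\log^8(n/\Delta)\cdot\frac{n\min\{n,m^{3/2}\}}{\Delta^2}.
$$

The upper bound comes from a polynomial-time algorithm that adapts to the dimension and to the gap of each point (Theorem 4.3). The same rate governs the estimation of all distances (Theorem 4.2) and positive semidefinite matrix completion (Corollary 4.5). Both the Euclidean assumption and adaptivity are needed to reach it:

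| Type of algorithm | Worst-case queries on $\mathcal E(n,m,\Delta)$ |
|---|---|
| Correct for all metrics | $\Omega(n\min\{n,e^{cm}\}\Delta^{-2})$ |
| Non-adaptive, $m\ge2$ | $\Omega(n^2\Delta^{-2})$ |
| Adaptive and Euclidean | $\widetilde\Theta(n\min\{n,m^{3/2}\}\Delta^{-2})$ |

Section 2 sets up the problem, Section 3 gives the algorithm, and Section 4 states the guarantees. The longer proofs are in the Appendix.

## 2 Problem setup and summary of our approach

Write $d_{i,j}=\|x_i-x_j\|$, and let $D$ be the diameter. A query $\mathsf Q(i,j)$ returns $d_{i,j}+\eta$. The noise $\eta$ is independent across queries, has mean zero, and is subGaussian with scale $1$. Lower bounds take $\eta\sim\mathcal N(0,1)$.

We assume that each $x_j$ has a unique nearest neighbor $x_{j^*}$. Following [1], the gaps are $\Delta_{j,k}=d_{j,k}-d_{j,j^*}$ for $k\notin\{j,j^*\}$, and $\Delta_{j,j^*}$ is the smallest of these. The precision that $x_k$ requires is
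$$
\gamma_k=\min_{j\ne k}\min\{\Delta_{j,k},\Delta_{k,j}\}.
$$

The algorithm is a form of triangulation with three changes.

- **Anchors are tested.** We predict inner products from measurements to a list of anchors, with regularization. Apart from sampling noise, the prediction errors form a positive semidefinite matrix. Testing its $n$ diagonal entries therefore certifies all its entries. Points that fail the test supply new anchors.
- **Anchors are local.** An error $e$ in $d^2$ becomes an error of about $e/d$ in $d$. We handle short distances inside sets of small diameter, where squaring amplifies the noise less.
- **Repetitions are set by a second-order term.** Suppose that two points are each measured against about $m$ anchors, with error $\sigma$ per anchor, and that we regularize at level $\lambda$. The bias is about $\lambda$. The product of the two noise vectors contributes about $\sigma^2\sqrt m/\lambda$. Accuracy $\lambda$ thus calls for $\sigma^2\approx\lambda^2/\sqrt m$, which costs $m\cdot\sqrt m/\lambda^2$ samples per point.

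The lower bound shows that the extra factor $\sqrt m$ cannot be avoided. We use a configuration that is very long in some directions and thin in the others. Small unknown displacements in the long directions mask the thin coordinates. As a result, no choice of queries concentrates much information on any one thin direction, and it is hard to detect that two points share their thin coordinates.

## 3 Algorithm

`ANNEuc` maintains a set $\mathcal A_j$ of candidate neighbors for each point. It calls `AllDist`, which estimates all distances within a set to a given accuracy. `AllDist` in turn calls `Anchor`, which estimates squared distances within a set of known diameter.

**Algorithm 1: `ANNEuc`$(\delta)$**

1. Set $\mathcal A_j=[n]\setminus\{j\}$ for every $j$.
2. For $t=0,1,2,\dots$, while some $|\mathcal A_j|>1$:
   - Let $Y$ be the union of $\{j\}\cup\mathcal A_j$ over all $j$ with $|\mathcal A_j|>1$.
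   - Set $\varepsilon=2^{-t}$ and $\hat d=$ `AllDist`$\big(Y,\varepsilon,\delta/(2(t+1)^2)\big)$.
   - For each such $j$, keep in $\mathcal A_j$ only those $k$ with $\hat d_{j,k}\le\min_{a\in\mathcal A_j}\hat d_{j,a}+2\varepsilon$.
3. Return the remaining element of each $\mathcal A_j$.

### 3.1 Confidence bounds from anchors

Let $\mathcal C$ be a set of $N$ points with diameter at most $R$. Fix $o\in\mathcal C$, and put $v_i=x_i-x_o$ and
$$
G_{ij}=\langle v_i,v_j\rangle=\tfrac12\big(d_{o,i}^2+d_{o,j}^2-d_{i,j}^2\big).
$$
A *Gram query with $t$ repetitions* evaluates the right side with each of the three distances replaced by a fresh average of $t$ queries. The distance from a point to itself is taken to be zero.

**Algorithm 2: `Anchor`$(\mathcal C,R,\lambda,\delta)$, for $0<\lambda\le R^2$**

Set $\Lambda=\ln(100N^3/\delta)$ and $H=\lceil\log_2(2N/\delta)\rceil$. Start with an empty list $S$ of anchors and the set $B=\mathcal C$ of uncertified points. For rounds $h=0,1,2,\dots$:

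1. Append $2^{\lfloor h/H\rfloor}$ independent uniform draws from $B$ to $S$. Let $s$ be the length of $S$.
2. If $s^{3/2}>N$, query each pair $\lceil6\Lambda R^2/\lambda^2\rceil$ times and return the squared averages.
3. Form a symmetric estimate $\hat A$ of the $s\times s$ Gram matrix of $S$. For each entry on or above the diagonal, use a Gram query with $t'=\lceil150\Lambda R^2s/\lambda^2\rceil$ repetitions. Put $M=\hat A+2\lambda I$, and declare failure if $M$ is singular.
4. Let $t=\lceil6\Lambda R^2\sqrt s/\lambda^2\rceil$. For each $i\in\mathcal C$, use Gram queries with $t$ repetitions to obtain an estimate $g_i$ of $G_{ii}$ and two independent estimates $\hat y_i,\hat y_i'$ of the vector $(G_{ai})_{a\in S}$.
5. Put $\hat G_{ij}=\hat y_i^\top M^{-1}\hat y_j'$. Remove from $B$ every $i$ with $g_i-\hat G_{ii}\le12\lambda$.
6. If $B$ is empty, return $g_i+g_j-2\hat G_{ij}$ as the estimate of $d_{i,j}^2$, for each $i<j$.

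Let $V$ be the matrix with columns $v_a$, $a\in S$. The ridge leverage of point $i$ is
$$
\ell_i(S)=v_i^\top(VV^\top+\lambda I)^{-1}v_i .
$$
It cannot increase when anchors are added. The next lemma shows that the test in step 5 measures this leverage, and that leverage controls the error.

**Lemma 3.1.** *Consider a round that passes step 2, and condition on the past and on $S$. With probability at least $1-42N^2e^{-\Lambda}$, the matrix $M$ is positive definite and there are numbers $\rho_i\in[\lambda\ell_i(S),\,3\lambda\ell_i(S)]$ such that, for all $i,j\in\mathcal C$,*
$$
|g_i-G_{ii}|\le\tfrac43\lambda, \tag{1}
$$
$$
|\hat G_{ij}-G_{ij}|\le\sqrt{\rho_i\rho_j}+\tfrac43\big(\sqrt{\lambda\rho_i}+\sqrt{\lambda\rho_j}\big)+2\lambda, \tag{2}
$$
$$
|g_i-\hat G_{ii}-\rho_i|\le\tfrac12\rho_i+7\lambda. \tag{3}
$$

The proof is in Appendix A.1.

### 3.2 From squared distances to distances

**Lemma 3.2** (region growing [11]). *In any graph on $n$ vertices one can efficiently find at most $n$ vertex sets, of total size at most $2n$, with the following properties. Every edge lies inside some set. Any two vertices of a set are joined by a path of at most $2(1+\log_2n)$ edges.*

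*Proof.* Pick a remaining vertex, and let $B_t$ be its ball of radius $t$ in the remaining graph. Take the least $t$ with $|B_{t+1}|\le2|B_t|$, so that $t\le\log_2n$. Output $B_{t+1}$, delete $B_t$, and repeat. The deleted sets are disjoint, which gives the size bounds. An edge lies in the set that is output when one of its endpoints is first deleted. ∎

**Algorithm 3: `AllDist`$(Y,\varepsilon,\delta)$, with $n=|Y|$**

1. Query the distance from one fixed point to each other point once. Set $r=2\big(\text{largest answer}+\sqrt{2\ln(4n/\delta)}\big)$. Let $U$ be the set of all pairs.
2. If $r>\varepsilon$, set $\delta'=\delta/(2n\lceil\log_2(r/\varepsilon)\rceil)$.
3. While $r>\varepsilon$:
   - Apply Lemma 3.2 to the graph $(Y,U)$.
   - On each resulting set, run `Anchor` with $R=2r(1+\log_2n)$, $\lambda=r\varepsilon/2400$ and confidence $\delta'$.
   - For each pair in $U$, take its estimate $z$ from one set containing it. If $z\ge r^2/16$, output $\sqrt z$ for the pair and remove it from $U$.
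   - Halve $r$.
4. Output $0$ for the pairs left in $U$.

## 4 Analysis

### 4.1 Complexity of `ANNEuc`

**Lemma 4.1.** *Let $\mathcal C\subset\mathbb R^m$ have diameter at most $R$. With probability at least $1-\delta$, `Anchor` estimates every squared distance to within $300\lambda$, and its number of queries is*
$$
O\big(\Lambda^{9/2}\,N\min\{N,m^{3/2}\}\,(1+R^2/\lambda^2)\big).
$$

The proof is in Appendix A.2. Write $\mathcal L(\varepsilon)=\log\big(n(2+D)(2+1/\varepsilon)/\delta\big)$.

**Theorem 4.2.** *For any $n$ points in $\mathbb R^m$, with probability at least $1-\delta$, `AllDist` estimates every distance to within $\varepsilon$, and its number of queries is*
$$
O\big(\mathcal L(\varepsilon)^8\;n\min\{n,m^{3/2}\}\,(1+\varepsilon^{-2})\big).
$$

*Proof.* With probability at least $1-\delta/2$, step 1 gives $D\le r\le2D+4\sqrt{2\ln(4n/\delta)}$. We show that, as long as all calls to `Anchor` succeed, every pair in $U$ has distance at most $r$.

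Suppose this holds at the start of an iteration. Each set from Lemma 3.2 then has diameter at most $R$, so Lemma 4.1 gives $|z-d^2|\le r\varepsilon/8$ for a pair at distance $d$. If $z\ge r^2/16$, then
$$
|\sqrt z-d|\le\frac{r\varepsilon/8}{r/4}\le\varepsilon .
$$
Otherwise $d^2<r^2/16+r^2/8<r^2/4$, so the invariant survives the halving. Pairs left at the end have $d\le\varepsilon$. The calls fail with total probability at most $\delta/2$.

There are $O(\mathcal L)$ iterations. In each one, the sets have total size at most $2n$, while $\Lambda=O(\mathcal L)$ and $R^2/\lambda^2=O(\mathcal L^2/\varepsilon^2)$. Summing the bound of Lemma 4.1 completes the proof. ∎

**Theorem 4.3.** *For any $n$ points in $\mathbb R^m$, with probability at least $1-\delta$, `ANNEuc` returns the nearest neighbor graph, and its number of queries is*
$$
O\Big(\mathcal L(\min_k\gamma_k)^8\;\min\{n,m^{3/2}\}\sum_{k=1}^n\big(1+\gamma_k^{-2}\big)\Big).
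$$

*Proof.* With probability at least $1-\delta$, all calls to `AllDist` satisfy Theorem 4.2. Then $j^*$ is never removed from $\mathcal A_j$. Any other $k$ that survives a phase of accuracy $\varepsilon$ has $\Delta_{j,k}\le4\varepsilon$. If such a $k$ exists, then also $\Delta_{j,j^*}\le4\varepsilon$.

Hence a point $k$ belongs to $Y$ in phase $t\ge1$ only if $\gamma_k\le8\cdot2^{-t}$. The sum of $4^t$ over the phases involving $k$ is therefore $O(1+\gamma_k^{-2})$. Summing the bound of Theorem 4.2 over the phases gives the claim. ∎

Taking $\delta=0.1$ and stopping at this budget proves the upper bound of Theorem 1.1.

### 4.2 A matching lower bound

**Theorem 4.4.** *For all $n\ge3$, $m\ge1$ and $0<\Delta\le1$,*
$$
Q^*(n,m,\Delta)\ge\frac{c\,n\min\{n,m^{3/2}\}}{\Delta^2\log(2\min\{n,m\})}.
$$

The proof is in Appendix B, and it completes Theorem 1.1. Estimates of all distances to within $\Delta/3$ determine the graph. So Theorem 4.2 is also optimal up to logarithmic factors for $\varepsilon\le1/3$.

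Both arguments apply when inner products are queried directly.

**Corollary 4.5.** *Let $G$ be an unknown $n\times n$ positive semidefinite matrix of rank at most $m$, and let a query return a chosen entry plus noise. Let $0<\varepsilon\le1$.*

*(a) With probability at least $1-\delta$, all entries can be estimated to within $\varepsilon$ from $O\big(\log^{9/2}(2n/\delta)\,n\min\{n,m^{3/2}\}\,\varepsilon^{-2}\big)$ queries.*

*(b) If $n$ is large and $m\ge5\ln^5n$, then achieving this with probability $0.9$ requires a budget of $\Omega\big(n\min\{n,m^{3/2}\}/(\varepsilon^2\log n)\big)$.*

Part (a) has no dependence on coherence, eigenvalues or the size of the entries. It improves the rank dependence of [7] from $m^3$ to the optimal $m^{3/2}$.

### 4.3 Comparison to the triangle inequality and to triangulation

**Proposition 4.6.** *Let $0<\Delta\le1$.*

*(a) Suppose that an algorithm is correct with probability at least $0.9$ on every finite metric with unique nearest neighbors. For all large $n$ and $m$, it makes $\Omega(n\min\{n,e^{cm}\}\Delta^{-2})$ queries in expectation on some member of $\mathcal E(n,m,\Delta)$.*

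*(b) Suppose that an algorithm chooses all its queries before seeing any answer, and is correct with probability at least $0.9$ on $\mathcal E(n,2,\Delta)$, where $n\ge5$. Then it makes $\Omega(n^2\Delta^{-2})$ queries in expectation.*

Part (a) applies to `ANNTri`. Part (b) applies to triangulation with anchors and sample sizes fixed in advance. When $m$ is a large multiple of $\log n$, both need $\Omega(n^2\Delta^{-2})$ queries, while `ANNEuc` needs $\widetilde O(n\Delta^{-2})$.

## 5 Conclusion

Euclidean structure can be exploited under noise with no assumption on how the points are arranged. The cost per point is the dimension to the power $3/2$, or $n$ if that is smaller, and this is optimal up to logarithmic factors. We have not optimized those factors or the constants, and we have not tested the algorithm empirically. Its correctness does not require low dimension, but it does require the distances to be Euclidean.

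## References

[1] B. Mason, A. Tripathy, R. Nowak. Learning nearest neighbor graphs from noisy distance samples. NeurIPS, 2019. arXiv:1905.13267.

[2] B. Mason, A. Tripathy, R. Nowak. Nearest neighbor search under uncertainty. UAI, 2021. arXiv:2103.05057.

[3] A. Javanmard, A. Montanari. Localization from incomplete noisy distance measurements. Found. Comput. Math., 2013.

[4] E. Arias-Castro, A. Javanmard, B. Pelletier. Perturbation bounds for Procrustes, classical scaling, and trilateration, with applications to manifold learning. arXiv:1810.09569.

[5] S. Vishwanath, E. Arias-Castro. Minimax optimality of classical scaling under general noise conditions. arXiv:2502.00947.

[6] H. Huang, P. Jiradilok, E. Mossel. Denoising distances beyond the volumetric barrier. arXiv:2604.00432.

[7] A. Bhargava, R. S. Ganti, R. Nowak. Active algorithms for preference learning problems with multiple populations. arXiv:1603.04118.

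[8] C. Musco, C. Musco. Recursive sampling for the Nyström method. NeurIPS, 2017.

[9] M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for matrix approximation. ITCS, 2015.

[10] J. Altschuler, F. Bach, A. Rudi, J. Niles-Weed. Massively scalable Sinkhorn distances via the Nyström method. arXiv:1812.05189.

[11] B. Awerbuch, D. Peleg. Sparse partitions. FOCS, 1990.

[12] E. Even-Dar, S. Mannor, Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. JMLR, 2006.

[13] S. Foucart, H. Rauhut. *A Mathematical Introduction to Compressive Sensing.* Birkhäuser, 2013.

[14] Yu. Ingster, I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, 2003.

[15] O. H. Hansen, E. N. Torgersen. Comparison of linear normal experiments. Ann. Statist., 1974.

[16] A. Smith, A. Thakurta. Fully adaptive composition for Gaussian differential privacy. Preprint, 2022.

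[17] E. Kaufmann, O. Cappé, A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. JMLR, 2016.

# Appendix

## A Proofs for the upper bound

### A.1 Proof of Lemma 3.1

A centered subGaussian variable with variance proxy $\sigma^2$ exceeds $\sigma\sqrt{2\Lambda}$ in absolute value with probability at most $2e^{-\Lambda}$. We exclude a number of *tail events*, each of at most this probability, and count them at the end.

**Gram queries.** Let $\eta_1,\eta_2,\eta_3$ be the errors of the three averages in a Gram query with $t$ repetitions. The query returns $G_{ij}+\xi+\zeta$, where
$$
\xi=d_{o,i}\eta_1+d_{o,j}\eta_2-d_{i,j}\eta_3,\qquad \zeta=\tfrac12(\eta_1^2+\eta_2^2-\eta_3^2).
$$
The variable $\xi$ is centered, with variance proxy $3R^2/t$. Outside four tail events,
$$
|\xi|\le\sqrt{6\Lambda R^2/t},\qquad|\zeta|\le2\Lambda/t. \tag{4}
$$
We assume (4) for every Gram query of the round, with $t'$ in place of $t$ in step 3. There are at most $4N^2$ such queries, since $s\le N$.

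**The anchor matrix.** Let $\Xi$ be the symmetric matrix of the $\xi$ terms in step 3, and put $\sigma^2=3R^2/t'$. For a unit vector $u$, the variable $u^\top\Xi u$ has variance proxy $2\sigma^2$. The unit sphere has a $\frac14$-net of size at most $9^s$, and $\|\Xi\|$ is at most twice the maximum of $|u^\top\Xi u|$ over this net. So, outside one tail event,
$$
\|\Xi\|\le4\sigma\sqrt{s\ln9+\Lambda}\le4\sigma\sqrt{2s\Lambda}\le0.8\lambda.
$$
The matrix of $\zeta$ terms has norm at most $2s\Lambda/t'\le\lambda/75$, because $\lambda\le R^2$. Hence
$$
M=V^\top V+F,\qquad\lambda I\preceq F\preceq3\lambda I .
$$
In particular $\|M^{-1}\|\le1/\lambda$.

**Residuals.** Put $P=I-VM^{-1}V^\top$. For every vector $v$,
$$
v^\top Pv=\min_c\big\{\|v-Vc\|^2+c^\top Fc\big\}, \tag{5}
$$
with minimizer $c=M^{-1}V^\top v$. Thus $P\succeq0$. Define
$$
y_i=V^\top v_i,\qquad c_i=M^{-1}y_i,\qquad\rho_i=v_i^\top Pv_i=G_{ii}-y_i^\top M^{-1}y_i .
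$$
If $F$ is replaced by $\lambda I$, the minimum in (5) at $v=v_i$ equals $\lambda\ell_i(S)$. Therefore $\lambda\ell_i(S)\le\rho_i\le3\lambda\ell_i(S)$. From (5) and the Cauchy–Schwarz inequality for $P$ we also get
$$
\|c_i\|\le\sqrt{\rho_i/\lambda},\qquad|G_{ij}-y_i^\top M^{-1}y_j|\le\sqrt{\rho_i\rho_j}. \tag{6}
$$

**Noise in step 4.** Write $\hat y_i=y_i+e_i$ with $e_i=\xi_i+\zeta_i$, and use primes for the second copy. Put $\alpha=\lambda s^{-1/4}$. By (4) and the choice of $t$,
$$
\|\xi_i\|,\|\xi_i'\|\le\sqrt s\,\alpha,\qquad\|\zeta_i\|,\|\zeta'_i\|\le\lambda/3 .
$$
The same bounds (4) give $|g_i-G_{ii}|\le\alpha+\lambda/3$, which implies (1).

The vector $\xi_i$ has independent coordinates and is independent of $(M,e_j')$. So for a vector $z$ determined by $(M,e_j')$, we have $|\xi_i^\top z|\le\alpha\|z\|$ outside one tail event. Apply this with $z=c_j$ and $z=M^{-1}e_j'$. Apply the symmetric statement to $\xi_j'$ with $z=c_i$ and $z=M^{-1}\zeta_i$. Now expand:
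$$
\hat G_{ij}-y_i^\top M^{-1}y_j
=e_i^\top c_j+c_i^\top e_j'+\xi_i^\top M^{-1}e_j'+\zeta_i^\top M^{-1}\xi_j'+\zeta_i^\top M^{-1}\zeta_j' .
$$
In absolute value, the five terms are at most
$$
\tfrac43\sqrt{\lambda\rho_j},\qquad\tfrac43\sqrt{\lambda\rho_i},\qquad
\frac{\alpha(\sqrt s\,\alpha+\lambda/3)}{\lambda}\le\tfrac43\lambda,\qquad\tfrac13\lambda,\qquad\tfrac19\lambda .
$$
Hence
$$
|\hat G_{ij}-y_i^\top M^{-1}y_j|\le\tfrac43\big(\sqrt{\lambda\rho_i}+\sqrt{\lambda\rho_j}\big)+2\lambda. \tag{7}
$$
Together with (6), this gives (2). Taking $i=j$ in (7) and using (1),
$$
|g_i-\hat G_{ii}-\rho_i|\le\tfrac83\sqrt{\lambda\rho_i}+\tfrac{10}3\lambda\le\tfrac12\rho_i+\tfrac{62}9\lambda,
$$
which gives (3). We excluded at most $16N^2+1+4N^2\le21N^2$ tail events. ∎

### A.2 Proof of Lemma 4.1

At most $N$ rounds pass step 2. So, with probability at least $1-44N^3e^{-\Lambda}\ge1-\delta/2$, two things hold. The conclusion of Lemma 3.1 holds in every such round, and every average taken in step 2 has error at most $\lambda/(\sqrt3R)$. Call this the good event.

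**Accuracy.** On the good event, estimates returned by step 2 have error at most $2\lambda/\sqrt3+\lambda/3<2\lambda$.

If a point passes the test in step 5, then (3) gives $\rho_i\le38\lambda$. So $\ell_i(S)\le38$ from then on. When $B$ becomes empty, every point therefore has $\rho_i\le114\lambda$ in the current round. By (2),
$$
|\hat G_{ij}-G_{ij}|\le\big(114+\tfrac83\sqrt{114}+2\big)\lambda\le145\lambda. \tag{8}
$$
With (1), the returned values have error at most $300\lambda$.

**Progress.** If $\ell_i(S)\le1$, then $\rho_i\le3\lambda$, and (3) shows that $i$ passes the test.

Consider a round that draws $b\ge4m$ anchors from $B$, and imagine one further independent draw. Let $\Sigma$ be $\lambda I$ plus the sum of $vv^\top$ over all $b+1$ draws. The numbers $\tau=v^\top\Sigma^{-1}v$ of these draws sum to at most $m$, so at most $2m$ of them exceed $\frac12$. By the Sherman–Morrison formula, $\tau=\ell/(1+\ell)$, where $\ell$ is the leverage of the draw with respect to the other $b$.

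By exchangeability, the extra draw has leverage greater than $1$ with probability at most $2m/(b+1)\le\frac12$. Older anchors can only reduce its leverage. So in expectation at most half of $B$ has leverage greater than $1$ after the draws.

Let $X_h$ be $|B|$ after round $h$. Set $X_h=0$ if the algorithm has stopped or the conclusion of Lemma 3.1 has failed. In rounds with $b\ge4m$ we have shown that $\mathbb E X_h\le\frac12\mathbb EX_{h-1}$. After the first $H$ such rounds, $\mathbb P(X_h>0)\le N2^{-H}\le\delta/2$. These rounds have $b<8m$. Thus, with probability at least $1-\delta$, the good event holds and the algorithm stops with $s\le16Hm$.

**Cost.** A round that passes step 2 has $s^{3/2}\le\min\{N,(16Hm)^{3/2}\}$. Its number of queries is
$$
O(s^2t'+Nst)=O\big(\Lambda(1+R^2/\lambda^2)(s^3+Ns^{3/2})\big)=O\big(\Lambda(1+R^2/\lambda^2)Ns^{3/2}\big).
$$
There are at most $H(1+\log_2N)=O(\Lambda^2)$ such rounds. Step 2 costs $O(\Lambda(1+R^2/\lambda^2)N^2)$, and it is triggered only if $N<(16Hm)^{3/2}$. Since $H=O(\Lambda)$, the bound follows. ∎

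## B Proofs for the lower bounds

The symbols $N$ and $s$ are redefined in this part.

### B.1 Helper lemmas

We use the standard divergence identity for adaptive sampling (see [17]). Suppose that two oracles answer a pair $e$ with laws $\mathcal N(\mu_e,1)$ and $\mathcal N(\mu'_e,1)$. Let $T_e$ count the queries to $e$. The two transcript laws satisfy
$$
\mathrm{KL}=\tfrac12\sum_e\mathbb E_\mu[T_e]\,(\mu_e-\mu_e')^2,\qquad\mathrm{TV}\le\sqrt{\mathrm{KL}/2}. \tag{9}
$$
This has the following consequence. Suppose that two instances have different graphs, and that their distances differ only on a set $E$ of pairs, by at most $2\Delta$. An algorithm that is correct with probability at least $0.9$ on both has $\mathrm{TV}\ge0.8$, and therefore
$$
\sum_{e\in E}\mathbb E[T_e]\ge\frac1{2\Delta^2}. \tag{10}
$$

The next lemma removes adaptivity.

**Lemma B.1.** *An oracle holds a vector $w\in\mathbb R^q$ and draws $p\sim\mathcal N(0,\sigma^2I)$ once. It answers query $a$ with $\langle g_a,w\rangle+\langle h_a,p\rangle$ plus fresh $\mathcal N(0,1)$ noise, where $g_a$ and $h_a$ are known. Suppose that for every sequence $a_1,\dots,a_t$ with $t\le T$ and every unit vector $\theta$,*
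$$
\min_{p'}\Big\{\sum_{\tau\le t}\big(\langle g_{a_\tau},\theta\rangle+\langle h_{a_\tau},p'\rangle\big)^2+\frac{\|p'\|^2}{\sigma^2}\Big\}\le\kappa. \tag{11}
$$
*Then there is a randomized simulator that sees only $Z\sim\mathcal N(w,\kappa^{-1}I)$ and, for every $w$, answers up to $T$ adaptive queries with the same joint law as the oracle.*

*Proof.* Fix a sequence of queries, and let $\mathbf G$ and $\mathbf H$ have rows $g_{a_\tau}^\top$ and $h_{a_\tau}^\top$. Given $w$, the answer vector $Y$ has law $\mathcal N(\mathbf Gw,\Sigma)$, with $\Sigma=I+\sigma^2\mathbf H\mathbf H^\top$. Let $\Sigma=\Gamma\Gamma^\top$ be the Cholesky factorization, and let $k_\tau^\top$ be the rows of $\Gamma^{-1}\mathbf G$.

The innovations $\tilde Y=\Gamma^{-1}Y$ are independent, with $\tilde Y_\tau\sim\mathcal N(\langle k_\tau,w\rangle,1)$. The vector $k_\tau$ depends only on $a_1,\dots,a_\tau$. Given the past, $Y_\tau$ and $\tilde Y_\tau$ determine each other.

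Choosing the queries adaptively does not change the conditional law of $p$ given the queries and answers so far. So it suffices to generate each $\tilde Y_\tau$ with conditional law $\mathcal N(\langle k_\tau,w\rangle,1)$.

The minimum in (11) equals $(\mathbf G\theta)^\top\Sigma^{-1}\mathbf G\theta=\sum_\tau\langle k_\tau,\theta\rangle^2$. Hence, along every sequence,
$$
A_t:=\kappa I-\sum_{\tau\le t}k_\tau k_\tau^\top\succeq0 .
$$
The simulator maintains a vector $U_t$ whose law given the transcript is $\mathcal N(A_tw,A_t)$. It starts from $U_0=\kappa Z$.

Given query $t+1$, write $k=k_{t+1}$, and consider independent variables
$$
\tilde Y\sim\mathcal N(\langle k,w\rangle,1),\qquad U'\sim\mathcal N(A_{t+1}w,A_{t+1}).
$$
The sum $U=U'+k\tilde Y$ has law $\mathcal N(A_tw,A_t)$. The likelihood ratio of $(\tilde Y,U')$ against $w=0$ is $\exp(\langle w,U\rangle-\frac12w^\top A_tw)$. So $U$ is sufficient, and the conditional law of $(\tilde Y,U')$ given $U$ does not depend on $w$.

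The simulator draws $(\tilde Y_{t+1},U_{t+1})$ from this conditional law at $U=U_t$. This gives the required innovation. It also preserves the invariant, because $U'$ is independent of $\tilde Y$. ∎

**Lemma B.2.** *Let $w,w'$ be uniform on $\{\pm q^{-1/2}\}^q$, and let $\kappa=\sqrt q/10$. Observe $w$ and $w'$ with independent $\mathcal N(0,\kappa^{-1}I)$ noise. The law of the observations when $w,w'$ are independent and their law when $w=w'$ are within total variation $0.11$.*

*Proof.* Put $r=\kappa/q\le1$. After rescaling, each observed coordinate is $\pm\sqrt r+\mathcal N(0,1)$. Let $f$ be its density, and put $\psi(z)=\tanh(\sqrt r z)$. Given the sign, the density is $f(1\pm\psi)$.

The likelihood ratio of the two hypotheses in one coordinate is therefore $1+\psi(z)\psi(z')$. We have $\mathbb E\psi=0$ and $\mathbb E\psi^2\le r(1+r)\le2r$. Thus
$$
1+\chi^2\le(1+4r^2)^q\le e^{4\kappa^2/q}=e^{0.04},
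$$
and $\mathrm{TV}\le\frac12\sqrt{\chi^2}\le0.11$. ∎

### B.2 The hard configurations

Let $q=\lfloor\min\{m,n^{2/3}\}/4\rfloor$, and assume that $q$ exceeds a large absolute constant. Terms $o(1)$ tend to zero as $q\to\infty$, uniformly in the other parameters. Choose an integer $N$, and define $s$ and $L$, by
$$
q^{3/2}\le N\le\min\{n/2,\exp(q^{1/5})\},\qquad s=\lfloor c_0q/\ln N\rfloor,\qquad L=(n/\Delta)^{10}.
$$

We use the restricted isometry theorem [13, Theorem 9.2] in the following form. Take at most $4N$ vectors in $\mathbb R^q$ whose entries are independent and either all $\mathcal N(0,1/q)$ or all uniform on $\{\pm q^{-1/2}\}$. If $c_0$ is a small absolute constant, then with probability $1-o(1)$ the Gram matrix of any $s+1$ of them has all its eigenvalues in $[0.9,1.1]$.

**Base points.** Fix unit vectors $u_1,\dots,u_{3N}\in\mathbb R^q$ such that:

- **(U1)** The Gram matrix of any $s+1$ of them has eigenvalues in $[\frac34,\frac54]$.
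- **(U2)** $|\langle u_a,u_{a'}\rangle-\langle u_a,u_{a''}\rangle|\ge N^{-4}$ for distinct $a,a',a''$.

Such vectors exist. Normalized Gaussian vectors satisfy (U1) with probability $1-o(1)$. A coordinate of a uniform unit vector has density at most $\sqrt q$, so (U2) fails with probability at most $54\sqrt q/N=o(1)$.

Split the indices into $\lfloor n/(2N)\rfloor$ *blocks*. Each block consists of a set $J$ of size $N$ and a set $K$ of size between $N$ and $3N$, with one special element $k_0\in K$. Let $t_i$ be the number of the block containing $i$.

Give the $a$-th element of $J$ the base point $b=(u_a,0)\in\mathbb R^{2q}$. Give the $a$-th element of $K$ the base point $b=(0,u_a/2)$. Put $\beta_{ia}=\|b_i-b_a\|$. Within a block, (U1) gives
$$
\beta\in[1.22,1.59]\text{ inside }J,\qquad\beta=\tfrac{\sqrt5}2\text{ between }J\text{ and }K,\qquad\beta\in[0.61,0.80]\text{ inside }K. \tag{12}
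$$
Moreover, any $s+1$ base points of a block have Gram eigenvalues in $[\frac18,2]$.

**Hidden parameters.** For each $i$, independently draw $p_i\sim\mathcal N(0,q^{-1/4}I_{2q})$ and $w_i$ uniform on $\{\pm q^{-1/2}\}^q$. Let $f_i=1$ on $J\cup\{k_0\}$ and $f_i=0$ on the rest of $K$. Define
$$
x_i=\big(Lb_i+\Delta p_i,\;\;2\sqrt{L\Delta}\,w_i,\;\;2\sqrt{L\Delta}\,f_i,\;\;L^2t_i\big)\in\mathbb R^{3q+2}\subseteq\mathbb R^m .
$$
To *plant* a pair $j\in J$, $k\in K\setminus\{k_0\}$ of one block means to set $w_k=w_j$.

Call a block *typical* if:

- $\|p_i\|^2\le q$ for all its points;
- $|\langle b_i-b_a,p_i-p_a\rangle|\le\frac18$ for all its pairs;
- $|\langle w_i,w_a\rangle|\le\frac1{32}$ for all its pairs, except a planted one.

Each of these $O(N^2)$ conditions fails with probability $\exp(-\Omega(q^{1/4}))$. So a block, planted or not, is typical with probability $1-o(1)$.

**Linearization.** Within a block,
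$$
d_{i,a}^2=L^2\beta_{ia}^2+2L\Delta\,\phi_{ia}+\Delta^2\|p_i-p_a\|^2,
$$
where
$$
\phi_{ia}=\langle b_i-b_a,p_i-p_a\rangle+4-4\langle w_i,w_a\rangle+2(f_i-f_a)^2 .
$$
Define
$$
\mu_{ia}=
\begin{cases}
L\beta_{ia}+\Delta\phi_{ia}/\beta_{ia}&\text{within a block},\\[2pt]
\sqrt{L^4(t_i-t_a)^2+L^2\beta_{ia}^2}&\text{across blocks}.
\end{cases}
$$
Suppose that all blocks are typical. Within a block, $d^2-\mu^2=O(q)$ and $\mu\ge L/2$. Across blocks, $d^2-\mu^2=O(L\sqrt q)$ and $\mu\ge L^2$. In both cases
$$
|d_{i,a}-\mu_{ia}|=O(q/L). \tag{13}
$$

**Lemma B.3.** *Suppose that all blocks are typical and at most one pair is planted. Then the configuration belongs to $\mathcal E(n,m,\Delta)$. The nearest neighbor of $j\in J$ is $k$ if $(j,k)$ is planted, and is $k_0$ otherwise.*

*Proof.* By (12) and (13), a point $j\in J$ is closer to its own $K$ than to any other point, by $\Omega(L)$. Up to an error of $\frac14$, the value $\phi_{jk}$ is $2$ for a planted pair, $4$ for $k=k_0$, and $6$ for the other $k\in K$. This identifies the nearest neighbor. The gap is at least $\frac32\Delta\cdot\frac2{\sqrt5}-O(q/L)\ge\Delta$.

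A point of $K$ is closer to the rest of its own $K$ than to any other point, by $\Omega(L)$. By (U2), its base distances within $K$ differ from each other by at least $N^{-4}/4$. Its gap is thus at least $LN^{-4}/4-O(1)\ge\Delta$.

Finally, the diameter is at most $nL^2\le(n/\Delta)^{21}$. ∎

### B.3 Proof of Theorem 4.4

First suppose that $q$ is large. Put $c_1=10^{-5}$ and
$$
T=c_1s\sqrt q\,\Delta^{-2},\qquad T'=c_1\Delta^{-2}.
$$
Suppose that an algorithm with budget $Q\le nT/320$ is correct with probability at least $0.9$ on $\mathcal E(n,m,\Delta)$. We derive a contradiction. With $N=\lceil q^{3/2}\rceil$, this gives $Q^*=\Omega\big(nq^{3/2}/(\Delta^2\log q)\big)$, as required.

**Step 1: choosing a pair.** Since $Q\le n^2/\Delta^2$, equations (9) and (13) show that answering with means $\mu$ instead of $d$ changes the transcript law by $o(1)$ when all blocks are typical. From now on the oracle uses $\mu$.

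Let $\mathbb P_0$ be the law in which each block is conditioned to be typical and nothing is planted. Let $T_i$ count the queries involving $i$, and let $T_{jk}$ count the queries to the pair $(j,k)$.

Pick a uniform block, and in it pick uniform $j\in J$ and $k\in K\setminus\{k_0\}$. There are at least $n/(4N)$ blocks. So, averaging over this choice and over $\mathbb P_0$,
$$
\mathbb ET_j\le\frac{8Q}n,\qquad\mathbb ET_k\le\frac{16Q}n,\qquad\mathbb ET_{jk}\le\frac{8Q}{nN}.
$$
Note that $T/N\le T'$. By Markov's inequality, there is a fixed pair $(j,k)$ for which, with $\mathbb P_0$-probability at least $0.9$,
$$
T_j\le T,\qquad T_k\le T,\qquad T_{jk}\le T'. \tag{14}
$$

Modify the algorithm to abort just before it would violate (14). Let $\mathbb P_1$ be the law with $(j,k)$ planted and every block conditioned to be typical. Let $W$ be the event that the modified algorithm finishes and reports $k_0$ as the nearest neighbor of $j$. By Lemma B.3,
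$$
\mathbb P_0(W)\ge0.8-o(1),\qquad\mathbb P_1(W)\le0.1+o(1). \tag{15}
$$

**Step 2: separating the two points.** Drop the conditioning on typicality in the block of $j$ and $k$. This changes both laws by $o(1)$.

Now reveal all hidden parameters except those of $j$ and $k$. They have the same law under both hypotheses and are independent of $(p_j,w_j,p_k,w_k)$. At a further cost of $o(1)$, assume that any $s$ of the revealed vectors $w_a$ in this block have Gram eigenvalues at most $2$.

Next, replace the mean $\mu_{jk}$ by the constant $L\beta_{jk}$. For fixed parameters, (9) and (14) bound the resulting change in total variation by $\frac12\sqrt{c_1}\,|\phi_{jk}|$. Since $\mathbb E|\phi_{jk}|\le11$, each law changes by at most $0.02$.

The only queries whose means are still unknown pair $j$ or $k$ with a third point $a$ of their block. After subtracting a known constant, the mean of query $(j,a)$ is
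$$
\frac{\Delta}{\beta_{ja}}\big(\langle b_j-b_a,p_j\rangle-4\langle w_a,w_j\rangle\big),
$$
and likewise for $k$. So the algorithm faces two oracles of the form in Lemma B.1, with $\sigma^2=q^{-1/4}$. They are independent given $(w_j,w_k)$, and each receives at most $T$ queries.

**Step 3: no direction receives much information.** We verify (11) for $j$ with $\kappa=\sqrt q/10$. The proof for $k$ is identical.

Fix a unit vector $\theta$ and a sequence of at most $T$ queries, in which point $a$ occurs $n_a$ times. Let $A$ be a set of $s$ points with the largest counts. Then $n_a\le T/s$ for $a\notin A$.

Choose $p'$ to cancel the signal on $A$. Precisely, let $p'$ be the minimum-norm solution of
$$
\langle b_j,p'\rangle=0,\qquad\langle b_a,p'\rangle=-4\langle w_a,\theta\rangle\quad(a\in A).
$$
These $s+1$ base points have Gram eigenvalues at least $\frac18$. So the solution exists, and
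$$
\|p'\|^2\le8\cdot16\sum_{a\in A}\langle w_a,\theta\rangle^2\le256 .
$$

Put $z_a=\langle b_a,p'\rangle+4\langle w_a,\theta\rangle$, which vanishes on $A$. By the two upper eigenvalue bounds, the sum of $z_a^2$ over any $s$ points is at most $(16\sqrt2+4\sqrt2)^2=800$.

The counts outside $A$ are each at most $T/s$ and have sum at most $T$. So $\sum_an_az_a^2$ is at most $T/s$ times the sum of the $s$ largest values of $z_a^2$. It is therefore at most $800\,T/s$.

Since $\beta_{ja}\ge\frac12$, the left side of (11) is at most
$$
4\Delta^2\cdot\frac{800\,T}{s}+256\,q^{1/4}=0.032\sqrt q+256\,q^{1/4}\le\frac{\sqrt q}{10}.
$$

**Step 4: conclusion.** By Lemma B.1, the whole transcript can be generated from noisy copies of $w_j$ and $w_k$. The procedure is the same under both hypotheses. By Lemma B.2, the two transcript laws are within total variation $0.11$. Adding the errors from Step 2 gives
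$$
|\mathbb P_0(W)-\mathbb P_1(W)|\le0.15+o(1),
$$
which contradicts (15).

**Bounded $q$.** Here it suffices to prove $Q^*=\Omega(n/\Delta^2)$. On a line, place $\lfloor n/3\rfloor$ triples at
$$
\Delta\cdot\{100t-4,\;100t+1,\;100t+4\},\qquad t=1,\dots,\lfloor n/3\rfloor .
$$
Put any leftover points at $0$ and $-50\Delta$. Moving one middle point to $\Delta(100t-1)$ changes the graph. It changes only the distances from that point, each by $2\Delta$, and both configurations lie in $\mathcal E(n,m,\Delta)$. By (10), each middle point takes part in at least $1/(2\Delta^2)$ queries in expectation. Each query involves at most two middle points, so the bound follows. ∎

### B.4 Proof of Corollary 4.5

(a) Write $G_{ij}=\langle v_i,v_j\rangle$ with $v_i\in\mathbb R^m$. Run `Anchor` with $R=1$ and $\lambda=\varepsilon/145$, using averages of entry queries as Gram queries. In Appendix A.1 we then have $\zeta=0$, and $\xi$ has variance proxy $1/t$, so the analysis applies unchanged. In step 2, return the plain averages of all entries. In step 6, return $\hat G$. By (8), the error is at most $\varepsilon$.

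(b) Use the construction of Appendix B.2 with $\Delta=\varepsilon$ and $N=\lfloor n/2\rfloor$, so that there is one block. The assumptions on $m$ and $n$ ensure that $N\le\exp(q^{1/5})$. Let $G$ be the Gram matrix of the vectors
$$
\big(\sqrt L\,b_i+\Delta p_i/\sqrt L,\;\;2\sqrt\Delta\,w_i\big)\in\mathbb R^{3q}.
$$
On a typical block,
$$
G_{ia}=L\langle b_i,b_a\rangle+\Delta\big(\langle b_i,p_a\rangle+\langle p_i,b_a\rangle+4\langle w_i,w_a\rangle\big)+O(q/L).
$$
Follow Appendix B.3, with $\mu_{ia}$ equal to this expression without its error term.

We have $\langle b_j,b_k\rangle=0$. So, with probability $1-o(1)$, the entry $G_{jk}$ is $o(\Delta)$ without planting and $4\Delta+o(\Delta)$ with planting. In Step 1, let $W$ be the event that the algorithm finishes with an estimate of $G_{jk}$ below $2\Delta$. Then (15) holds.

In Step 2, replace $\mu_{jk}$ by zero. The cost is again at most $0.02$, since $\mathbb E|\mu_{jk}|\le5\Delta$.

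In Step 3, with the same $p'$, query $(j,a)$ contributes $\Delta^2z_a^2$ to (11). The diagonal query $(j,j)$ contributes $4\Delta^2\langle b_j,p'\rangle^2=0$, because $\|w_j\|=1$ is known. Step 4 is unchanged. The budget must therefore exceed $nT/320=\Omega\big(nq^{3/2}/(\varepsilon^2\log n)\big)$. ∎

### B.5 Proof of Proposition 4.6

(a) Use the blocks of Appendix B.2 with the same $q$, but with $N=\min\{\lfloor n/2\rfloor,\lfloor e^{c'q}\rfloor\}$ for a small constant $c'$. Then $N=\Omega(\min\{n,e^{cm}\})$. With probability $1-o(1)$, random unit vectors satisfy (U2) and have pairwise inner products at most $\frac14$ in absolute value. The latter is all that (12) needs.

Set every $p_i$ and $w_i$ to zero. For $j\in J$ and $k\in K\setminus\{k_0\}$ in one block,
$$
d_{j,k}-d_{j,k_0}=\tfrac4{\sqrt5}\Delta+O(1/L)\in(\Delta,2\Delta).
$$
As in Lemma B.3, the configuration lies in $\mathcal E(n,m,\Delta)$.

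Decrease the single distance $d_{j,k}$ by $2\Delta$. This changes the nearest neighbor of $j$. The result is still a metric, because every triangle containing $j$ and $k$ has slack $\Omega(L)$. Within the block this follows from (12). For a point $z$ in another block it follows from $|d_{z,j}-d_{z,k}|=O(1)$.

By (10), each of the $\Omega(nN)$ such pairs receives at least $1/(2\Delta^2)$ queries in expectation.

(b) Put $n-3$ points on the horizontal axis, at $\Delta(100+t^2)$ for $t=1,\dots,n-3$. Put points $j,i,k$ on the vertical axis at heights $-4\Delta$, $\Delta$ and $4\Delta$, respectively. Moving $i$ to height $-\Delta$ changes the graph. It changes only $d_{i,j}$ and $d_{i,k}$, each by $2\Delta$. Both configurations lie in $\mathcal E(n,2,\Delta)$.

By (10), $\mathbb E[T_{ij}+T_{ik}]\ge1/(2\Delta^2)$. For a non-adaptive algorithm these expectations do not depend on the instance. So the inequality holds simultaneously for all distinct labels $i,j,k$. Averaging over them shows that the expected number of queries is at least $\binom n2/(4\Delta^2)$. ∎
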